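# The Price of Bias in Stochastic Learning-Augmented One-Max Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-max search, a trader observes prices one at a time and must accept one of them, helped by a prediction of their maximum. When prices and prediction are random, previous work bounds the performance of worst-case algorithms in terms of their coupling, but the optimal guarantees were unknown. We determine the trade-off between consistency, robustness and smoothness for every law of the maximum price, up to an error that vanishes with the robustness level. The trade-off is governed by one number, the factor by which the predictor overestimates on average. Calibration, a correct marginal law and one-sided errors all give the same front, the welfare–revenue curve of a posted price. For maxima in $[1,\theta]$ and a bias of $\theta^\beta$, asymptotically optimal robustness is compatible with consistency $(1-\beta)^2/2$, and no more. This is $1/2$ for unbiased predictors and $0$ in the usual adversarial model. For independent prices and a bias of $\kappa$, the best consistency that preserves the prophet inequality is $1/2+\Theta(1/\kappa)$.

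## 1 Introduction

An online algorithm that uses a prediction is usually judged on three criteria (Lykouris and Vassilvitskii, 2021). *Consistency* is its performance when the prediction is correct. *Robustness* is its performance when an adversary chooses the prediction. *Smoothness* describes how quickly the first guarantee is lost as the error grows.

For one-max search, the worst-case trade-offs are known, and they are severe (Sun et al., 2021). With prices in $[1,\theta]$, a deterministic algorithm with consistency $c$ and robustness $r$ must satisfy $cr\theta\le1$. Randomisation allows a robustness of about $1/\ln\theta$. However, keeping a fraction $\rho$ of this value limits the consistency to $1-\rho+o(1)$. To first order, nothing improves on tossing a coin to decide whether to trust the prediction.

Benomar, Croissant, Perchet and Angelopoulos (2025) attained the deterministic front with a smooth algorithm. They also proposed a stochastic model, in which the maximum price and the prediction have given laws but an arbitrary coupling, and bounded the performance of their algorithm by an optimal transport problem. They suggested studying the geometry of such problems.

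Their algorithm is designed for the worst case and makes no use of the laws. Yet fixing the law of the prediction does restrict the adversary. The prediction may still always be wrong, but it cannot announce a rare price often. This leads to the question we study:

*What is the optimal trade-off between consistency, robustness and smoothness when the coupling is adversarial, and which statistical property of the predictor determines it?*

### 1.1 Main contributions

Say that a prediction $Y$ of the maximum price $P^*$ has *bias at most $\kappa$* if $\mathbb E[Y]\le\kappa\,\mathbb E[P^*]$. This condition says nothing about accuracy.

Our main result (Theorems 3.1 and 3.2) describes the triple Pareto front for every price law, every bias and every smoothness exponent $s\ge1$. It is $s/(s+1)$ times the value of a linear program with two constraints, up to an error that tends to zero with the robustness level, uniformly in all other parameters. The algorithm posts a random reserve price and abandons it only for a much larger prediction.

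The impossibility result constructs nearly worst couplings explicitly. For $\kappa=1$, they can be chosen to have the correct marginal, to be calibrated, or never to overestimate. Each of these assumptions is therefore worth no more than the single inequality $\mathbb E[Y]\le\mathbb E[P^*]$.

We then compute the limiting front over all price laws on $[1,\theta]$ (Theorem 3.3). An unbiased predictor gives consistency $1/2$ at a vanishing relative cost in robustness. The classical front reappears only when the bias reaches $\theta^{1-o(1)}$. The algorithm extends to matroid constraints (Corollary 3.4).

Finally, for independent prices, we show that a prediction with two-sided errors can help at no cost to the prophet inequality if and only if its bias is bounded (Theorem 4.1). The closest earlier result requires $Y\le P^*$ almost surely.

Our algorithms are randomised and know the price law. As in the stochastic model of Benomar et al., performance is a ratio of expectations.

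### 1.2 Related work

**One-max search.** The competitive analysis of the problem is due to El-Yaniv et al. (2001). Its randomised version is equivalent to one-way trading, for which Elenter et al. (2024) showed that Pareto-optimal algorithms are brittle. We obtain smoothness by randomly lowering a threshold, an idea of Benomar and Perchet (2025). Guarantees that vary with the prediction appear in Li et al. (2025). Kleer and Noordenbos (2025) study stopping when only the law of the maximum is known, without predictions.

**Statistical assumptions on predictions.** Sun et al. (2024) consider predictions that come with a quantified uncertainty. Shen et al. (2025) use calibration in ski rental and scheduling. For independent prices, where the optimal ratio without predictions is $1/2$ (see Samuel-Cahn, 1984), Brüstle, Cohen and Leonardi (2026) obtain robustness $1/2$ and consistency $3/4$ from predictions that never exceed the maximum.

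**Pricing.** The trade-off between welfare and revenue is a standard object; see Diakonikolas et al. (2012). The inverse-square identity in Appendix A.3 is used for learning-augmented auctions by Caragiannis and Kalantzis (2024) and Sundar et al. (2026). Our couplings split the price law into pieces with bounded revenue curves, in the spirit of the market segmentations of Bergemann, Brooks and Morris (2015).

## 2 Preliminaries

An algorithm receives a prediction $y>0$ and then observes non-negative prices $p=(p_i)_{i=1}^n$, with maximum $p^*$. Its payoff $\mathsf{ALG}(p,y)$ is the price it accepts, or $0$ if it accepts none. Benomar et al. use a default payoff of $1$. Our convention makes the model scale-invariant, and our algorithmic guarantees also hold under theirs. To *use the threshold* $t$ is to accept the first price that is at least $t$.

Fix a law $F$ with finite support in $(0,\infty)$ and mean $\mu$. It is known to the algorithm. An *instance* is a joint law of prices $P=(P_i)_{i=1}^n$ and a prediction $Y$ such that $P^*\sim F$. The length $n$ and all dependences are arbitrary. The coins of the algorithm are independent of the instance.

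For $\kappa\in[1,\infty]$, let $\mathcal B_\kappa$ be the class of instances with $\mathbb E[Y]\le\kappa\mu$. The class $\mathcal B_\infty$ allows every prediction. We consider three subclasses of $\mathcal B_1$:

- *Correct marginal:* $Y\sim F$.
- *Calibrated:* $\mathbb E[P^*\mid Y]=Y$.
- *Conservative:* $Y\le P^*$ almost surely.

The first is the optimal transport model of Benomar et al. with equal marginals. A prediction with any other known law can be brought into it by a randomised quantile transformation.

An algorithm is *$r$-robust* on a class if $\mathbb E[\mathsf{ALG}(P,Y)]\ge r\mu$ for every instance in the class.

For smoothness we use the multiplicative error $\mathcal E(p^*,y)=\min\{p^*/y,\,y/p^*\}$ of Benomar et al. An algorithm is *$c$-consistent with exponent* $s\in[1,\infty]$ if there is a function $c(\cdot)\ge0$ such that

$$\mathbb E[\mathsf{ALG}(p,y)]\ge c(y)\,p^*\,\mathcal E(p^*,y)^s\ \text{ for all }p,y,\qquad \mathbb E[P^*c(P^*)]\ge c\mu. \tag{1}$$

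For $s=\infty$ we read $\mathcal E^s$ as $\mathbf 1\{p^*=y\}$, which gives plain consistency. We write $\sigma=s/(s+1)$, with $\sigma=1$ for $s=\infty$.

Finally, define the *revenue* and the *welfare* of a threshold $t\ge0$ by

$$g(t)=\frac{t\,\mathbb P(P^*\ge t)}{\mu},\qquad w(t)=\frac{\mathbb E[P^*\mathbf 1\{P^*\ge t\}]}{\mu}.$$

The best ratio that can be guaranteed without a prediction is $r_F=\max_t g(t)$. Its infimum over laws on $[1,\theta]$ is $1/(1+\ln\theta)$.

## 3 Pareto-Optimal and Smooth Algorithms under Bounded Bias

We first give the algorithm and then show that it is optimal for every price law. After that we evaluate the front in the worst case. The proofs are in Appendix A.

For $0\le r\le r_F$, define

$$D_\kappa(r)=\max\big\{\mathbb E[w(\kappa T)]\ :\ T\ge0\text{ random},\ \mathbb E[g(T)]\ge r\big\}, \tag{2}$$

with the convention $\infty\cdot0=0$. The function $D_1$ is the welfare–revenue curve of a seller who posts a price to one buyer with value $P^*$. At the other extreme, $D_\infty(r)=1-r/r_F$ is the line obtained by tossing a coin.

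### 3.1 The front for a given price law

Fix $K\ge1$. The algorithm $\mathsf A$ draws a reserve $T$ that attains $D_{K\kappa}(r)$. Independently, it draws $S\in[0,1]$ with $\mathbb P(S\le x)=x^s$, taking $S=1$ if $s=\infty$. It then uses the threshold

$$\Phi(y)=\begin{cases}T&\text{if }y<K\kappa T,\\ Sy&\text{otherwise.}\end{cases}$$

To make the algorithm abandon a reserve $T$, the adversary must announce at least $K\kappa T$. The bound on the bias limits how often it can do so.

**Theorem 3.1.** *For every $F$, $\kappa\in[1,\infty]$, $s\in[1,\infty]$ and $r\in(0,r_F]$, the algorithm $\mathsf A$ is $(r-1/K)$-robust on $\mathcal B_\kappa$. It is $c$-consistent with exponent $s$ for*

$$c=\sigma D_{K\kappa}(r)\ \ge\ \sigma\Big(D_\kappa(r)-\sqrt{r\ln(eK)}\Big).$$

With $K=r^{-2}$, the robustness is $(1-r)r$ and the error term is $O(\sqrt{r\ln(e/r)})$. The next theorem matches this guarantee.

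**Theorem 3.2.** *Fix $F$, $\kappa\in[1,\infty]$, $s\in[1,\infty]$ and $r\in(0,r_F]$. If an algorithm is $r$-robust on $\mathcal B_\kappa$ and $c$-consistent with exponent $s$, then*

$$c\le\sigma\Big(D_\kappa(r)+2\sqrt{r\ln(8/r)}\Big).$$

*For $\kappa=1$, the bound holds even if robustness is required on only one of the three subclasses of Section 2.*

The three objectives thus separate. Robustness is the revenue of the reserve, consistency is the welfare of the reserve inflated by the bias, and smoothness costs a factor $s/(s+1)$. With $K=r^{-2}$, the proofs also bound both error terms by $O(r_F\ln(e/r))$, which is sharper when $r$ is comparable to $r_F$.

### 3.2 The front over all price laws

Let $\beta\in[0,1]$ and $\tau>0$. Define a continuous function $J_\tau$ by

$$J_\tau(u)=1\ \text{ for }u\le0,\qquad J_\tau'(u)=-\tau J_\tau(u-\beta)\ \text{ for }u>0.$$

Let $\tau_\beta$ be the least $\tau$ for which $J_\tau$ has a zero in $[0,1]$, with $\tau_0=\infty$. Set

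$$\mathcal C_\beta(\rho)=\inf_{0<\tau<\tau_\beta}\Big(\frac1{1-J_\tau(1)}-\frac\rho\tau\Big).$$

In particular,

$$\mathcal C_0(\rho)=\inf_{\tau>0}\Big(\frac1{1-e^{-\tau}}-\frac\rho\tau\Big),\qquad \mathcal C_1(\rho)=1-\rho.$$

**Theorem 3.3.** *Fix $\rho\in(0,1)$ and $s\in[1,\infty]$. Let $\theta\to\infty$ with $\ln\kappa/\ln\theta\to\beta\in[0,1]$. Consider the best consistency with exponent $s$ that can be achieved for every law on $[1,\theta]$, subject to robustness $\rho/(1+\ln\theta)$ on $\mathcal B_\kappa$. It converges to $\sigma\,\mathcal C_\beta(\rho)$. On each of the three subclasses, the limit is $\sigma\,\mathcal C_0(\rho)$. Moreover,*

$$\lim_{\rho\uparrow1}\mathcal C_\beta(\rho)=\frac{(1-\beta)^2}2.$$

The table compares the two extreme limits for $s=\infty$.

| Fraction $\rho$ of the optimal robustness | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|
| Arbitrary predictor | 0.75 | 0.50 | 0.25 | 0.10 | 0 |
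| Unbiased predictor | 0.96 | 0.89 | 0.78 | 0.68 | 0.50 |

These values are asymptotic, and our error bounds decay only logarithmically in $\theta$.

### 3.3 Extension to matroids

Suppose that the trader may accept any independent set of a known matroid of rank $k$ on $[n]$, for instance any $k$ of the prices. Let $\mathsf{OPT}$ be the weight of an optimal basis. Let $F$ now be the law of the price of a uniformly chosen element of this basis, again with finite support in $(0,\infty)$.

A prediction is an independent set $B$ together with predicted prices $(Y_i)_{i\in B}$. It is correct if $B$ is an optimal basis and these prices are the true ones.

**Corollary 3.4.** *For $r\in(0,r_F]$ and $K\ge1$, there is an algorithm that earns at least $(r-1/K)\,\mathbb E[\mathsf{OPT}]$ in expectation whenever $\mathbb E[\sum_{i\in B}Y_i]\le\kappa\,\mathbb E[\mathsf{OPT}]$, and at least $D_{K\kappa}(r)\,\mathbb E[\mathsf{OPT}]$ when the prediction is correct.*

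Hence the front of Theorem 3.3, with $s=\infty$, is attainable for every matroid.

## 4 Independent Prices

We now assume that the prices are independent, with known laws of finite support. The prediction may still depend on all of them. Robustness is measured over these instances, and consistency is the ratio $\mathbb E[\mathsf{ALG}(P,P^*)]/\mu$.

For a class of predictions, let $c^*$ be the best consistency that can be achieved for all such price laws by an algorithm that is $1/2$-robust. No loss in the prophet inequality is allowed.

**Theorem 4.1.**

1. *For predictions with bias at most $\kappa\in[1,\infty)$,*
$$\frac12+\frac1{96\kappa}\ \le\ c^*\ \le\ \frac12+\frac1{8\kappa-4}.$$
*In particular, $c^*=1/2$ for unrestricted predictions.*
2. *For predictions with the correct marginal, $9/16\le c^*\le11/16$.*

The algorithm uses a threshold near the median of $P^*$ and raises it when the prediction is unusually high. If the large prices are moderately likely, the median threshold has enough slack to pay for false alarms. If they are very unlikely, false alarms must be rare too. The proof is in Appendix B.

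Conservative predictions allow consistency $3/4$ (Brüstle et al., 2026), which exceeds $11/16$. So the three subclasses, which give the same front in Section 3, are no longer equivalent for independent prices.

## 5 Conclusion

In stochastic one-max search, the classical trade-off between consistency and robustness is driven by predictors that overestimate enormously on average. Once this bias is bounded, the triple Pareto front is given by a pricing problem, and calibration or a correct marginal adds nothing to first order. Two quantities remain undetermined: the exact front at a fixed robustness level, and the exact constants in Theorem 4.1.

# Appendices

## A Proofs of Section 3

We write $F(y)$ for the mass of $F$ at $y$, and $|\nu|$ for the total mass of a measure $\nu$.

### A.1 Properties of the pricing problem

In this subsection we allow any $\kappa\in(0,\infty]$ in (2).

**Lemma A.1.** *Let $0\le r\le r_F$ and $\Gamma(\lambda)=\max_{t\ge0}\big(w(\kappa t)+\lambda g(t)\big)$.*

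1. *$D_\kappa(r)=\min_{\lambda\ge0}\big(\Gamma(\lambda)-\lambda r\big)$, and $\Gamma(\lambda)\ge1$ for all $\lambda\ge0$.*
2. *$1-r/r_F\le D_\kappa(r)\le1$.*
3. *For $0<a\le b$, we have $\mathbb E[P^*\mathbf 1\{a\le P^*\le b\}]\le\mu\,r_F\,(1+\ln(b/a))$.*
4. *For $K\ge1$, we have $D_{K\kappa}(r)\ge D_\kappa(r)-\sqrt{r\ln(eK)}$.*

*Proof.* Consider the finite set $\{0\}\cup\operatorname{supp}F\cup\kappa^{-1}\operatorname{supp}F$. Rounding $t$ up to this set leaves $w(\kappa t)$ unchanged and does not decrease $g(t)$. A threshold above the whole set is dominated by $0$. So (2) is a feasible finite linear program, and the formula in item 1 is its dual. Taking $t=0$ gives $\Gamma(\lambda)\ge1$.

For item 2, let $T$ be a maximiser of $g$ with probability $r/r_F$, and $0$ otherwise. The upper bound holds because $w\le1$.

For item 3, take expectations in

$$P^*\mathbf 1\{a\le P^*\le b\}\le a\mathbf 1\{P^*\ge a\}+\int_a^b\mathbf 1\{P^*\ge x\}\,dx,$$

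and use $\mathbb P(P^*\ge x)\le\mu r_F/x$.

Finally, $D_\kappa(r)-D_{K\kappa}(r)$ is at most $r/r_F$ by item 2, and at most $r_F\ln(eK)$ by item 3. It is therefore at most the geometric mean of these two bounds. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.4

**Robustness.** Suppose that $\kappa<\infty$. On every input, the payoff is at least

$$T\,\mathbf 1\{p^*\ge T\}\,\mathbf 1\{y<K\kappa T\}\ \ge\ T\,\mathbf 1\{p^*\ge T\}-\frac y{K\kappa}.$$

Since $T$ is independent of the instance, the expectation is at least $(r-1/K)\mu$. If $\kappa=\infty$, a positive reserve is never abandoned, and the expectation is at least $r\mu$.

**Consistency and smoothness.** For $s<\infty$, the threshold $Sy$ earns at least

$$\mathbb E\big[Sy\,\mathbf 1\{Sy\le p^*\}\big]=\sigma y\min\{1,p^*/y\}^{s+1}\ge\sigma p^*\mathcal E(p^*,y)^s.$$

The last step is an equality when $p^*\le y$, and uses $s\ge1$ when $p^*>y$. The same lower bound is immediate for $s=\infty$.

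Thus (1) holds with $c(y)=\sigma\,\mathbb P(K\kappa T\le y)$, and

$$\mathbb E[P^*c(P^*)]=\sigma\mu\,\mathbb E[w(K\kappa T)]=\sigma\mu D_{K\kappa}(r).$$

Lemma A.1(4) completes the proof of Theorem 3.1. ∎

**Matroids.** An optimal basis contains exactly $\operatorname{rk}\{i:P_i\ge t\}$ elements of price at least $t$. The expectation of this rank is therefore $kF([t,\infty))$, and $\mathbb E[\mathsf{OPT}]=k\mu$.

Draw $T$ as before and reserve the set $B'=\{i\in B:Y_i\ge K\kappa T\}$. Accept every element of $B'$. Accept another element if its price is at least $T$ and it forms an independent set together with $B'$ and the elements already accepted.

The final set spans all elements of price at least $T$. The payoff is thus at least

$$T\operatorname{rk}\{i:P_i\ge T\}-T|B'|.$$

We have $T|B'|\le\sum_{i\in B}Y_i/(K\kappa)$ if $\kappa<\infty$, and $T|B'|=0$ otherwise. Taking expectations gives the first claim. If the prediction is correct, the elements of $B'$ alone earn $k\mu\,\mathbb E[w(K\kappa T)]$ in expectation. ∎

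### A.3 Proof of Theorem 3.2

Rescale so that $\mu=1$.

**Step 1: increasing sequences.** Take a grid $0<z_1<\dots<z_n$ that contains $\operatorname{supp}F$ and ends at its maximum. For a grid point $q$, let $\mathcal I(q)$ be the sequence of length $n$ that follows the grid up to $q$ and is $0$ afterwards.

Let $x_j(y)$ be the probability that the algorithm accepts $z_j$ on $\mathcal I(z_n)$ with prediction $y$. Its expected payoff on $\mathcal I(q)$ is

$$A(q,y)=\sum_{j:\,z_j\le q}x_j(y)z_j.$$

We use this formula for all real $q>0$. Then

$$\int_0^\infty A(q,y)\frac{dq}{q^2}=\sum_jx_j(y)\le1.$$

Let $y\in\operatorname{supp}F$. By (1), $A(q,y)\ge c(y)\,q\,(q/y)^s$ at grid points $q\le y$. By monotonicity, $A(q,y)\ge c(y)y$ for $q\ge y$. Hence, for any $K>1$,

$$\int_{y/K}^{Ky}A(q,y)\frac{dq}{q^2}\ge c(y)\Big(\frac{1-K^{-s}}s+1-\frac1K\Big)-o(1)\ge\frac{c(y)}\sigma\Big(1-\frac1K\Big)-o(1). \tag{3}$$

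Here $o(1)$ tends to zero with the mesh of the grid. Refining the grid and then letting $K\to\infty$ gives $c(y)\le\sigma$, and so $c\le\sigma$.

From now on, fix $K=4/r_F$. We will prove that

$$c/\sigma\le D_\kappa(r)+4r_F\ln(8/r_F). \tag{4}$$

Lemma A.1(2) also gives $c/\sigma\le1\le D_\kappa(r)+r/r_F$. The geometric mean of these two error terms is at most $2\sqrt{r\ln(8/r)}$, so (4) implies the theorem.

By Lemma A.1(1), choose $\lambda\ge0$ with $\Gamma:=\Gamma(\lambda)=D_\kappa(r)+\lambda r$. If $\lambda<1$, then $D_\kappa(r)\ge1-r$ and (4) holds. We therefore assume $\lambda\ge1$.

**Step 2: splitting the price law.** Let $\mathcal Y=\{y\in\operatorname{supp}F:y\ge4\}$. Call $y\in\mathcal Y$ *eligible* for a price $t>0$ if $y<\kappa t$ and $y\notin[t/K,K^2t]$.

We bound the contribution to the mean of the values below $\kappa t$ that are not eligible. Values below $4$ contribute at most

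$$\int_0^4\min\{1,r_F/x\}\,dx=r_F(1+\ln K).$$

Values in $[t/K,K^2t]$ contribute at most $r_F(1+3\ln K)$, by Lemma A.1(3). Set

$$\zeta=r_F(2+4\ln K),\qquad b_0=\Gamma-1+\zeta,\qquad b_y=yF(y).$$

Declare the extra index $0$ eligible for every price. For every $t>0$,

$$\lambda t\,\mathbb P(P^*\ge t)\le\Gamma-w(\kappa t)=\Gamma-1+\mathbb E[P^*\mathbf 1\{P^*<\kappa t\}]\le\sum_{i\text{ eligible for }t}b_i. \tag{5}$$

We claim that $F=\nu_0+\sum_{y\in\mathcal Y}\nu_y$ for non-negative measures such that each $\nu_i$ charges only prices for which $i$ is eligible, and

$$\lambda t\,\nu_i([t,\infty))\le b_i\quad\text{for all }t>0. \tag{6}$$

To construct them, assign the atoms of $F$ in decreasing order. When we reach the atom $t$, index $i$ has spare capacity $b_i/(\lambda t)-\nu_i((t,\infty))$. This is non-negative, by (6) at the previous atom. By (5), the eligible indices have total spare capacity at least

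$$\mathbb P(P^*\ge t)-\mathbb P(P^*>t)=F(t).$$

So the atom can be shared among them. This gives (6) at every atom, and hence at every $t$.

**Step 3: the couplings.** Give $(P^*,Y)$ the law

$$\pi=\sum_{y\in\mathcal Y}\nu_y\otimes\delta_y+\nu_0\otimes N,$$

where $N$ is a probability measure, and present the sequence $\mathcal I(P^*)$. The first marginal of $\pi$ is $F$. We choose $N$ according to the class.

*Bounded bias and conservative predictions.* Let $N$ be the point mass at $\min\operatorname{supp}F$. Then $Y\le\kappa P^*$ almost surely.

In the two remaining cases $\kappa=1$, so $\nu_y$ is supported on $(Ky,\infty)$. Applying (6) at $t=Ky$ gives $|\nu_y|\le F(y)/(\lambda K)\le F(y)/4$. In particular, $|\nu_0|\ge3/4$.

*Correct marginal.* Take $N=\big(F-\sum_y|\nu_y|\delta_y\big)/|\nu_0|$.

*Calibrated predictions.* Let $m_0$ be the mean of $\nu_0/|\nu_0|$. Then $|\nu_0|m_0\le1$, and so $m_0<4$. For $y\in\mathcal Y$, set

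$$N(y)=\frac{\int(q-y)\,d\nu_y(q)}{|\nu_0|(y-m_0)}.$$

The numerators are non-negative and sum to at most $1$. Each denominator is at least $2$. Put the remaining mass of $N$ at $m_0$. By construction, $\mathbb E[P^*\mid Y]=Y$.

**Step 4: the payoff.** By (6), for every prediction $y$,

$$\lambda\int A(q,y)\,d\nu_0(q)=\sum_jx_j(y)\,\lambda z_j\,\nu_0([z_j,\infty))\le b_0. \tag{7}$$

Now fix $y\in\mathcal Y$. Let $\omega(z)=z/(Ky)$ for $z\in[y/K^2,Ky]$, and $\omega(z)=1$ otherwise. The measure $\nu_y$ has no mass in this interval, so (6) gives $\lambda z\,\nu_y([z,\infty))\le b_y\,\omega(z)$ for all $z>0$.

Consider the contribution of the grid point $z_j$ to the integral in (3):

- It is zero if $z_j>Ky$.
- It is at most $x_j(y)\big(1-z_j/(Ky)\big)$ if $y/K^2\le z_j\le Ky$.
- It is at most $x_j(y)/K$ if $z_j<y/K^2$.

In each case it is at most $x_j(y)\big(1-\omega(z_j)+1/K\big)$. Combining this with (3) and $c(y)\le\sigma$ gives

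$$\lambda\int A(q,y)\,d\nu_y(q)\le b_y\sum_jx_j(y)\,\omega(z_j)\le b_y\Big(1-\frac{c(y)}\sigma+\frac2K\Big)+o(1). \tag{8}$$

Average (7) over $N$, and add (8) over $y\in\mathcal Y$. The bracket in (8) is non-negative, so we may extend this sum to the whole support, where $\sum_yyF(y)=1$. Using robustness and refining the grid, we obtain

$$\lambda r\le b_0+1-\frac c\sigma+\frac2K=\Gamma+\zeta+\frac2K-\frac c\sigma.$$

Finally, $\Gamma-\lambda r=D_\kappa(r)$, and $\zeta+2/K=r_F(5/2+4\ln K)\le4r_F\ln(2K)$. This proves (4). ∎

### A.4 Proof of Theorem 3.3

Write $L=\ln\theta$ and $\ell=1+L$. By Lemma A.1(3), $r_F\ge1/\ell$ for every law on $[1,\theta]$.

For $\tau<\tau_\beta$, the function $J_\tau$ is positive and decreasing on $[0,1]$. Put

$$\gamma_\tau=\frac1{1-J_\tau(1)},\qquad H=\gamma_\tau(1-J_\tau).$$

Then $H$ vanishes on $(-\infty,0]$ and is a concave distribution function on $[0,1]$. With one-sided derivatives at the endpoints, it satisfies

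$$H(u-\beta)+H'(u)/\tau=\gamma_\tau\quad\text{for }u\in[0,1]. \tag{9}$$

As $\tau\uparrow\tau_\beta$, we have $J_\tau(1)=\min_{[0,1]}J_\tau\to0$. Hence $\mathcal C_\beta(\rho)\le1-\rho/\tau_\beta$.

We first show that $\inf_FD_\kappa(\rho/\ell)$ converges to $\mathcal C_\beta(\rho)$.

**Every law.** Fix $\tau<\tau_\beta$. Let $X$ have distribution function $H$, and set

$$T=\max\{1,e^{\ell X-1}\},\qquad\kappa_0=e^{\ell\beta-1}.$$

Write a price $q\in[1,\theta]$ as $q=e^{\ell u-1}$. Since $H'$ is non-increasing,

$$\mathbb E[T\mathbf 1\{T\le q\}]\ge H'(u)\int_0^u\max\{1,e^{\ell x-1}\}\,dx=\frac{H'(u)\,q}\ell.$$

Moreover, $X\le u-\beta$ implies $\kappa_0T\le q$. By (9),

$$q\,\mathbb P(\kappa_0T\le q)+\frac\ell\tau\,\mathbb E[T\mathbf 1\{T\le q\}]\ge\gamma_\tau q.$$

Average over $q\sim F$. This shows that the function $\Gamma$ of Lemma A.1, with parameter $\kappa_0$, satisfies $\Gamma(\ell/\tau)\ge\gamma_\tau$. For the remaining multipliers $\lambda\le\ell/\tau_\beta$, we have $\Gamma(\lambda)-\lambda\rho/\ell\ge1-\rho/\tau_\beta$. Lemma A.1(1) now gives

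$$D_{\kappa_0}(\rho/\ell)\ge\mathcal C_\beta(\rho).$$

We have $\ln(\kappa/\kappa_0)=o(\ell)$. By Lemma A.1(4) and monotonicity in $\kappa$, it follows that $D_\kappa(\rho/\ell)\ge\mathcal C_\beta(\rho)-o(1)$, uniformly in $F$.

**A hard law.** Fix $\tau<\tau_\beta$, and define a law on $[1,\theta]$ by

$$\mathbb P(P^*\ge\theta^x)=\theta^{-x}\,\frac{H'(1-x)}{H'(1)},\qquad x\in[0,1].$$

For large $\theta$ this tail is decreasing, because $\ln H'$ is Lipschitz on $[0,1]$. The mean is $1+L/H'(1)$. Uniformly in $x$,

$$\ell\,g(\theta^x)=H'(1-x)+o(1),\qquad w(\theta^x)=H(1-x)+o(1).$$

We claim that $w(\kappa t)+(\ell/\tau)g(t)\le\gamma_\tau+o(1)$, uniformly in $t\ge0$.

- For $t\in[1,\theta]$, this follows from (9).
- For $t\in[1/L,1]$, we have $g(t)\le g(1)$ and $w(\kappa t)\le w(\kappa)+o(1)$.
- For all other $t$, the expression is at most $1+o(1)$, and $\gamma_\tau\ge1$.

Rounding this law down to a sufficiently fine finite grid does not increase $\mu g$ or $\mu w$, and changes $\mu$ arbitrarily little. For the rounded law, Lemma A.1(1) gives $D_\kappa(\rho/\ell)\le\gamma_\tau-\rho/\tau+o(1)$. Taking the infimum over $\tau$ proves the convergence.

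**Algorithms.** Theorem 3.2 gives the upper bound on consistency. For the lower bound, fix $\rho'\in(\rho,1)$ and apply Theorem 3.1 with $r=\rho'/\ell$ and $K=\ell/(\rho'-\rho)$. The robustness is $\rho/\ell$, and the consistency is at least $\sigma\mathcal C_\beta(\rho')-o(1)$. The function $\mathcal C_\beta$ is concave, hence continuous on $(0,1)$, so we may let $\rho'\downarrow\rho$. With $\kappa=1$, both theorems also apply to the three subclasses.

**The endpoint.** Exchanging two infima gives $\lim_{\rho\uparrow1}\mathcal C_\beta(\rho)=\inf_\tau(\gamma_\tau-1/\tau)$. Integrating (9) over $[0,1]$ gives

$$\gamma_\tau-\frac1\tau=\int_0^{1-\beta}H(u)\,du.$$

By concavity, $H(u)\ge u$ on $[0,1]$, and $H(u)\to u$ as $\tau\to0$. The infimum is therefore $(1-\beta)^2/2$. ∎

## B Proofs of Section 4

### B.1 The algorithms

Rescale so that $\mu=1$. Break ties between prices with independent uniform tags drawn by the algorithm. Let $Q_i$ be the value, at the $i$-th tagged price, of the distribution function of the tagged maximum.

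The $Q_i$ are independent, and $\max_iQ_i$ is uniform on $[0,1]$. For $t\in\operatorname{supp}F$, almost surely $P_i\ge t$ if and only if $Q_i>\mathbb P(P^*<t)$.

Consider the following rule, with parameters $q\in(0,1/2]$ and $f:(0,\infty)\to[0,1]$. Given $y$, it raises a *flag* with probability $f(y)$.

- Without a flag, it accepts the first price with $Q_i>q$.
- With a flag, it accepts the first price with $Q_i>q$ that also satisfies $Q_i>3/4$ or $P_i\ge y$.

**Lemma B.1.** *Suppose that the flag has probability at most $\delta$ on every admissible instance. For $t\in\operatorname{supp}F$, let $x=\mathbb P(P^*\ge t)$, $z=1-x$ and $\phi=\mathbb E[f(P^*)\mid P^*\ge t]$. Then $\mathbb P(\mathsf{ALG}\ge t)$ is at least $a_t$ when $Y=P^*$, and at least $b_t$ on every admissible instance, where:*

| Range | $a_t$ | $b_t$ |
|---|---|---|
| $z<q$ | $1-q$ | $1-q-\delta$ |
| $q\le z<3/4$ | $qx/z$ | $qx/z-\delta$ |
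| $z\ge3/4$ | $(q+\phi/4)\,x/z$ | $qx/z$ |

*Proof.* The rule accepts some price if $\max_iQ_i>3/4$. It also does so if $\max_iQ_i>q$ and either there is no flag or $Y=P^*$. When $z<q$, every accepted price is at least $t$. This proves the first row.

Now let $z\ge q$. Condition on which prices are at least $t$, and on their values. For $0<v\le z$, the conditional probability that no $Q_i$ lies in $(v,z]$ is

$$\prod_{i:\,P_i<t}\frac{\mathbb P(Q_i\le v)}{\mathbb P(Q_i\le z)}\ \ge\ \prod_{i=1}^n\frac{\mathbb P(Q_i\le v)}{\mathbb P(Q_i\le z)}=\frac vz. \tag{10}$$

Take $v=q$. With probability at least $qx/z$, we have $P^*\ge t$ and no price below $t$ can be accepted. Together with the first paragraph, this proves the second row and the last value of $b_t$.

Finally, suppose that $z\ge3/4$ and $Y=P^*\ge t$. With a flag, a price below $t$ can be accepted only if $Q_i\in(3/4,z]$. The flag depends only on the conditioned prices and an independent coin. Applying (10) with $v=3/4$ when there is a flag, and with $v=q$ otherwise, gives

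$$\mathbb P(\mathsf{ALG}\ge t)\ge\Big(\tfrac34\phi+q(1-\phi)\Big)\frac xz\ge\Big(q+\frac\phi4\Big)\frac xz.\qquad∎$$

For $0<u\le\max\operatorname{supp}F$, let $t(u)$ be the least support point that is at least $u$. The rule has consistency at least $C=\int a_{t(u)}\,du$ and robustness at least $R=\int b_{t(u)}\,du$.

**A weighted bound.** Fix $\eta\in[0,1]$. Given $m\ge d\ge(1-\eta)\delta$, set

$$q=\frac{1-m-d}2,\qquad h=\frac{1+m-d}2,$$

and assume that $h/4\ge m+3d$. Note that $h\ge1/2$ and $h-q=m$. We bound $\Delta_t=\eta a_t+(1-\eta)b_t-hx$ in each row of the table.

In the first row, $\Delta_t\ge1-q-d-h=0$.

In the second row $x>1/4$, so

$$\Delta_t\ge\frac xz\Big(hx-m-\frac{dz}x\Big)\ge\frac xz\Big(\frac h4-m-3d\Big)\ge0.$$

In the third row,

$$\Delta_t\ge\frac xz\Big(\frac{\eta\phi}4+\frac x2-m\Big). \tag{11}$$

Since $\int\mathbb P(P^*\ge u)\,du=1$, we have $\eta C+(1-\eta)R=h+\int\Delta_{t(u)}\,du$.

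**Bounded bias.** Take

$$m=\frac\eta{16\kappa},\qquad d=\delta=\frac m3,\qquad f(y)=\min\{1,\delta y/\kappa\}.$$

The flag has probability at most $\delta\,\mathbb E[Y]/\kappa\le\delta$. Also, $h=1/2+m/3$ and $m+3d=2m\le1/8\le h/4$.

At $t=t(u)$ we have $\phi\ge f(u)$. Since $\eta/4\ge m$, this gives

$$m-\frac{\eta\phi}4\le m\Big(1-\frac{4mu}3\Big)_+.$$

In (11), use $z\ge3/4$ and the inequality $x(v-x/2)\le v^2/2$. In all three rows, we obtain

$$\Delta_{t(u)}\ge-\frac23m^2\Big(1-\frac{4mu}3\Big)_+^2.$$

The right-hand side has integral $-m/6$ over $u>0$. Therefore

$$\eta C+(1-\eta)R\ge\frac12+\frac m6=\frac12+\frac\eta{96\kappa}. \tag{12}$$

**Correct marginal.** For $\eta\le8/15$, take

$$\delta=\frac\eta{8(1+\sqrt\eta)^2},\qquad d=(1-\eta)\delta,\qquad m=\frac\eta8+d=\frac\eta{4(1+\sqrt\eta)}.$$

Let $f$ flag the top $\delta$ of the mass of $F$, randomising at the boundary atom. Then $\phi=\min\{1,\delta/x\}$ and $h=1/2+\eta/16$.

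Since $(1+\sqrt\eta)^2\ge1+3\eta\ge9\eta(1-\eta)$, we have $d\le1/72$. Hence

$$\frac h4-m-3d=\frac18-\frac{7\eta}{64}-4d\ge\frac5{72}-\frac7{120}>0.$$

By the inequality of arithmetic and geometric means,

$$\frac{\eta\phi}4+\frac x2\ge\min\Big\{\frac\eta4,\sqrt{\frac{\eta\delta}2}\Big\}=m.$$

So $\Delta_t\ge0$ for all $t$, and

$$\eta C+(1-\eta)R\ge\frac12+\frac\eta{16}. \tag{13}$$

For $\eta\ge8/15$, the threshold $y$ gives the pair $(R,C)=(0,1)$, which also satisfies (13).

**Mixing the rules.** In both cases, the pair $(R,C)$ is continuous in $\eta$, because the first two rows of the table agree at $z=q$. These pairs, together with $(0,1)$, therefore have a compact convex hull. Every point of the hull is guaranteed by a mixture of the rules.

Let $c$ be $1/2+1/(96\kappa)$ in the first case and $9/16$ in the second. Suppose that no point of the hull dominates $(1/2,c)$. A separating line then gives $\eta\in[0,1]$ such that

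$$\eta C+(1-\eta)R<\eta c+\frac{1-\eta}2$$

on the whole hull. This contradicts (12) or (13), and proves both lower bounds of Theorem 4.1. ∎

### B.2 The impossibility results

In both constructions, $\delta\to0$.

**Bounded bias.** Let $P_1=1$. Let $P_2=1/\delta$ with probability $\delta$, and $P_2=0$ otherwise. Then $\mu=2-\delta$. Let $x_0$ and $x_1$ be the probabilities of accepting $P_1$ under the predictions $1$ and $1/\delta$. With a correct prediction, the expected payoff is at most $1+x_0-x_1+\delta$.

Now predict $1/\delta$ on a subevent of $\{P_2=0\}$ of probability $(\kappa\mu-1)\delta$, and predict $1$ otherwise. This instance lies in $\mathcal B_\kappa$, and its expected payoff is at most

$$1-(\kappa\mu-1)\,\delta\,(x_0-x_1).$$

Robustness $1/2$ requires this to be at least $1-\delta/2$. Hence $x_0-x_1\le1/(2\kappa\mu-2)$. Letting $\delta\to0$ gives $c^*\le1/2+1/(8\kappa-4)$.

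**Correct marginal.** Put $b=(1/2+\delta)/(1-\delta)$, and take three independent prices:

- $P_1=1$.
- $P_2=1/(2\delta)$ with probability $\delta$, and $0$ otherwise.
- $P_3=b/\delta^3$ with probability $\delta^3$, and $0$ otherwise.

Then $\mu=b+(1-\delta^3)(3/2-\delta)=2+\delta/2+O(\delta^2)$. Let $x_0$ and $x_1$ be the probabilities of accepting $P_1$ under the predictions $1$ and $1/(2\delta)$.

Choose $Y\sim F$ such that $Y=1$ whenever $P^*>1$. The first price contributes $x_0-\delta(x_0-x_1)+O(\delta^3)$ to the expected payoff.

The later prices are positive only when $Y=1$. They therefore contribute exactly what they would under the constant prediction $1$, which is at most

$$(1-x_0)\Big(\frac12+(1-\delta)b\Big)=(1-x_0)(1+\delta).$$

The total is at most $1+\delta(1-2x_0+x_1)+O(\delta^3)$. Comparing with $\mu/2=1+\delta/4+O(\delta^2)$ gives

$$2x_0-x_1\le\frac34+O(\delta).$$

With a correct prediction, the expected payoff is at most

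$$x_0+\frac{1-x_1}2+\frac12+O(\delta)\le\frac{11}8+O(\delta).$$

Dividing by $\mu$ and letting $\delta\to0$ gives $c^*\le11/16$. ∎
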